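# The Cost of Conditional Inference for Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample sizes in a bandit experiment are random, and a classical remedy is to condition on them. We determine what this costs when the experiment is run to keep regret small. For Gaussian Thompson sampling and UCB, it costs consistency. No confidence interval for a sub-optimal mean that is valid given the arm counts can shrink as the horizon $T$ grows. No test that is valid given the action sequence can consistently show that the best arm beats another arm.

For algorithms with uniformly polylogarithmic regret, we find the exact exchange rate between regret and conditional precision. When $\log\log T\ll 1/h\ll\sqrt{\log T}$, locating a sub-optimal mean to within $h$ with probability $\gamma$, at conditional level $\alpha$, adds asymptotically $\frac{2\gamma}{h}\log\frac{\gamma(1-\alpha)}{\alpha(1-\gamma)}$ to the Lai–Robbins regret, whatever the gap. UCB with a small hidden random bonus attains this bound. To match the usual Wald interval, it is necessary and sufficient to add regret of larger order than $\sqrt{\log T}$, the scale of the central limit theorem for regret.

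## 1. Introduction

Multi-armed bandit algorithms are deployed to earn rewards, but the data they leave behind are routinely used to estimate the arm means. Fan and Glynn (2022) described the typical sample sizes of Thompson sampling (TS; Thompson 1933) and of the upper confidence bound algorithm (UCB; Auer et al. 2002). With unit-variance Gaussian rewards, both play an arm with gap $\Delta_k$ about $2\log(T)/\Delta_k^2$ times by time $T$, which is the rate of Lai and Robbins (1985). Both also satisfy a central limit theorem (CLT) on the scale $\sqrt{\log T}$. Because the counts are deterministic to first order, the textbook Wald interval has asymptotically correct coverage, as though the sample sizes had been fixed in advance.

That guarantee, however, is an average over the sample sizes. The sample sizes are usually published, and they often decide whether an arm is reported at all. Coverage that survives every such reporting rule is the same thing as coverage conditional on the counts. Here the CLT carries a warning: its proof attributes all the fluctuation of a count to the rewards of that same arm. Conditioning on the count therefore uses up information about the mean. How much is left, and how much regret must an algorithm pay to leave more?

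We answer both questions for Gaussian rewards. Under TS and UCB, so little is left that conditionally valid intervals do not shrink at all. Now suppose that we may choose the algorithm. We want intervals with conditional coverage $1-\alpha$, each of which lies within $h$ of its sub-optimal mean with probability $\gamma$. Among $K$-armed algorithms with a standard uniform regret guarantee, the least possible expected regret is

$$
\sum_{k\text{ sub-optimal}}\frac{2\log T}{\Delta_k}\;+\;(K-1)\,\frac{2\gamma+o(1)}{h}\,\log\frac{\gamma(1-\alpha)}{\alpha(1-\gamma)}, \tag{1}
$$

whenever $\log\log T\ll 1/h\ll\sqrt{\log T}$. The lower bound holds in each environment with a unique optimal arm, and one algorithm attains it in all of them. For $\alpha=0.05$ and $\gamma=0.8$, the extra regret is about $6.9/h$ per arm.

The cost in (1) does not depend on the gaps. It grows like $1/h$, whereas a held-out sample of the same precision costs order $\Delta_k/h^2$. The optimal algorithm adds a small random bonus to the rewards that UCB sees. The actions barely reveal the bonus, so it remains random after conditioning and can serve as a test statistic. A larger bonus gives exactly valid conditional intervals that are asymptotically equal to the Wald intervals, while preserving the Lai–Robbins constant. A held-out sample of that precision would double the regret.

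The closest earlier work falls into three groups.

*Unconditional inference.* The validity of Wald intervals under stable allocation goes back to Lai and Wei (1982). See Khamaru and Zhang (2024) for UCB and Han (2026) for TS. The joint CLT of Chen and Lu (2025) shows that, for two-armed UCB with a fixed gap, the sub-optimal count and sample mean have limiting correlation one. Guo et al. (2022) estimate gaps from the actions alone. Our negative results need a finer fact: the count determines the reward total to within $O(1)$, with an exponential moment on one side. Trade-offs between regret and unconditional precision are studied by Simchi-Levi and Wang (2023) and in arXiv:2612.06557.

*Conditional inference.* Conditioning on an adaptive allocation has long been debated in clinical trials (Wei et al. 1990, Begg 1990, Lane 2019). Nie et al. (2018) condition on a bandit's action sequence, add noise to its decisions, and compare the result with a held-out sample. Chen and Andrews (2023) find optimal conditional procedures for batched experiments. They show that conditioning on the assignment probabilities of TS fixes the contrasts from all batches but the last. Our first result conditions only on $K-1$ integers. To our knowledge, neither it nor the trade-off (1) has appeared before.

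*Methods.* The information left over after conditioning was studied by Fithian et al. (2014), and the use of randomization to increase it by Tian and Taylor (2018). Conditioning on a noisy copy of the data is the principle of data fission (Leiner et al. 2021), and we use the truncated Gaussian pivot of Lee et al. (2016). Our lower bound adds a term to the change-of-measure inequality of Garivier et al. (2019).

Section 1.1 fixes notation. Section 2 treats TS and UCB (Theorems 1 and 2). Section 3 gives the lower bound for general algorithms (Theorem 3), and Section 4 gives matching modifications of UCB (Theorems 4 and 5).

### 1.1. Model and Preliminaries

There are $K\ge2$ arms with means $\mu\in\mathbb R^K$. The $i$-th play of arm $k$ returns $X_k(i)\sim N(\mu_k,1)$, and all rewards are independent. Put $S_k(n)=\sum_{i\le n}X_k(i)$ and $\hat\mu_k(n)=S_k(n)/n$.

A seed $\omega$ collects all randomization used by the algorithm or the analyst. It is independent of the rewards, and its law does not depend on $\mu$. The action $A(t)$ is a function of $\omega$ and the rewards observed before time $t$, and it may also depend on the horizon $T$. Let $N_k(t)$ be the number of plays of arm $k$ up to time $t$.

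In asymptotic statements $\mu$ is fixed, arm $1$ is its unique optimal arm, and $\Delta_k=\mu_1-\mu_k$. The regret is $R(T)=\sum_{k\ne1}\Delta_kN_k(T)$. We write $\mathbb P$ and $\mathbb E$ for $\mathbb P_\mu$ and $\mathbb E_\mu$, and $\bar\Phi=1-\Phi$ for the standard normal tail.

Let $\mathcal N_T\subset\mathcal A_T\subset\mathcal F_T$ be generated, respectively, by the counts at time $T$, by the actions up to time $T$, and by $\omega$ together with all observations up to time $T$. Fix $\alpha\in(0,1)$. An $\mathcal F_T$-measurable confidence set $\mathcal C_T$ for arm $k$ is **count-valid** if

$$
\mathbb P_\mu(\mu_k\notin\mathcal C_T\mid\mathcal N_T)\le\alpha\quad\text{a.s., for every }\mu\in\mathbb R^K. \tag{2}
$$

It is **action-valid** if (2) holds with $\mathcal A_T$ in place of $\mathcal N_T$. Action-valid sets are count-valid.

When $k$ and $T$ are understood, write $N=N_k(T)$ and $S=S_k(N)$. The Wald interval is $\hat\mu_k(N)\pm\zeta/\sqrt N$, where $\bar\Phi(\zeta)=\alpha/2$. By the theorem of Anscombe (1952), $\sqrt N(\hat\mu_k(N)-\mu_k)\Rightarrow N(0,1)$ whenever

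$$
N_k(T)/\log T\to 2/\Delta_k^2\quad\text{in probability}. \tag{3}
$$

Let $e_k$ be the $k$-th unit vector. On $\mathcal F_T$, the likelihood ratio of $\mathbb P_{\mu+he_k}$ to $\mathbb P_\mu$ is

$$
L_h=\exp\big(h(S-N\mu_k)-h^2N/2\big).
$$

All of our negative results start from the following observation.

**Lemma 1.** *Let $\mathcal G$ be $\mathcal N_T$ or $\mathcal A_T$, and let $W\in\mathcal F_T$ satisfy $\mathbb P_{\mu+he_k}(W\mid\mathcal G)\le\alpha$. If $D=g(N)-S$ for some function $g$, then for every $F\in\mathcal G$,*

$$
\mathbb E[e^{-hD};F\cap W]\le\alpha\,\mathbb E[e^{-hD};F].
$$

*Proof of Lemma 1.* We have $e^{-hD}=w(N)L_h$ for a positive function $w$. The left side is therefore $\mathbb E_{\mu+he_k}[w(N);F\cap W]$. Since $w(N)1_F$ is $\mathcal G$-measurable, this is at most $\alpha\,\mathbb E_{\mu+he_k}[w(N);F]$, which is the right side. ∎

## 2. Analysis of Thompson Sampling and UCB

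We use the versions of the two algorithms in Fan and Glynn (2022). At time $t$, both play an arm $j$ that maximizes

$$
U_j(t)=\frac{S_j(n)}{\bar n}+\frac{Z_j(t)}{\sqrt{\bar n}},\qquad n=N_j(t-1).
$$

For TS, $\bar n=n+1$ and the $Z_j(t)$ are iid $N(0,1)$. For UCB, $\bar n=n$ and $Z_j(t)=\sqrt{2\log t}$, and each arm is first played once. The only earlier result we need is that both algorithms satisfy (3) for every $k\ne1$ (Fan and Glynn 2022, Theorems 3 and 5; see also Han 2026, Corollary 2.2).

In this section, $c$ and $C$ are positive constants that depend only on $\mu$ and may change from line to line. Inequalities are asserted for all large $T$.

Define $z$ by $\bar\Phi(z)=1/T$ for TS and by $z=\sqrt{2\log T}$ for UCB. In both cases $z^2\sim2\log T$. For $j\ne1$, put

$$
x_j(n)=\frac{\bar n\mu_1-S_j(n)}{\sqrt{\bar n}},\qquad D_j(n)=\sqrt{\bar n}\,\big(x_j(n)-z\big),
$$

so that $U_j(t)-\mu_1=(Z_j(t)-x_j(n))/\sqrt{\bar n}$. Informally, $D_j$ is a random walk with positive drift, and by time $T$ arm $j$ has been played until this walk crosses zero. This is the perturbed random walk picture behind the CLT of Fan and Glynn. We fix $k\ne1$ and study the overshoot $D_T=D_k(N_k(T))$, which has the form required in Lemma 1.

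Let $J_j$ be the set of integers in $[\log T/\Delta_j^2,\;3\log T/\Delta_j^2]$. We use four events.

- $E_T$: $N_j(T)\in J_j$ for all $j\ne1$. This event is in $\mathcal N_T$, and $\mathbb P(E_T)\to1$ by (3).
- $G_T$: (a) $|S_1(n)/\bar n-\mu_1|\le T^{-1/8}/2$ for all $\sqrt T/2\le n\le T$, and (b) $|Z_1(t)|\le T^{1/10}$ for all $t\le T$. A union bound gives $\mathbb P(G_T^c)\le\exp(-T^{1/6})$.
- $H_T$: for all $j\ne1$, $x_j(n)\le0.9z$ when $n<\log T/\Delta_j^2$, and $0\le x_j(n)\le2z$ when $n\in J_j$. Since $x_j(n)$ is Gaussian with mean $\Delta_j\sqrt n+O(1)$ and variance at most one, $\mathbb P(H_T^c)\le T^{-c}$.
- $Q_T(s)$, for $0<s\le1/4$: arm $1$ is played at every time in $((1-s)T,T]$. This event is in $\mathcal A_T$.

On $E_T$ there are at most $C\log T$ sub-optimal plays. Hence, on $E_T\cap G_T$, we have $|U_1(t)-\mu_1|\le T^{-1/8}$ for $\sqrt T\le t\le T$. Put $\eta=T^{-1/9}$. On this event, for such $t$ and for $n=N_j(t-1)$,

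$$
A(t)=j\ \Longrightarrow\ Z_j(t)\ge x_j(n)-\eta,\qquad A(t)=1\ \Longrightarrow\ Z_j(t)\le x_j(n)+\eta. \tag{4}
$$

### 2.1. Conditioning on the Counts

Our first result concerns values just above the true mean. Asymptotically, a count-valid set excludes them no more often than a coin with success probability $\alpha$ would.

**Theorem 1.** *Under TS or UCB, let $\mathcal C_T$ be count-valid for a sub-optimal arm $k$. For every positive sequence $h_T\to0$,*

$$
\limsup_{T\to\infty}\mathbb P(\mu_k+h_T\notin\mathcal C_T)\le\alpha. \tag{5}
$$

*If the $\mathcal C_T$ are intervals, then also $\limsup_T\mathbb P(\mathrm{length}(\mathcal C_T)\le h_T)\le\alpha$.*

*Proof of Theorem 1.* Lemmas 2 and 3(ii) below show that $D_T$ is tight. So $e^{-h_TD_T}1_{E_T}\to1$ in probability. With $a$ as in Lemma 3(ii), we have $e^{-2h_TD_T}\le1+e^{-aD_T}$ once $2h_T\le a$. The sequence is therefore bounded in $L^2$ and converges in $L^1$. Lemma 1, with $F=E_T$ and $W=\{\mu_k+h_T\notin\mathcal C_T\}$, now gives (5).

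An interval of length at most $h_T$ misses at least $m-1$ of the points $\mu_k+2ih_T$, $1\le i\le m$. Applying (5) to each point gives $(m-1)\limsup_T\mathbb P(\mathrm{length}(\mathcal C_T)\le h_T)\le m\alpha$. Let $m\to\infty$. ∎

Taking $\alpha=1/2$ and $\mathcal C_T=(-\infty,\hat\theta_T]$ shows that every estimator $\hat\theta_T$ of $\mu_k$ that is median-unbiased given the counts is inconsistent.

**Lemma 2.** *Under TS or UCB, $\lim_{y\to\infty}\limsup_T\mathbb P(D_T>y)=0$.*

*Proof of Lemma 2.* By (3), with probability tending to one, $E_T\cap G_T$ holds and the last play of arm $k$ occurs after time $\sqrt T$. Applying (4) to that play gives

$$
D_k(N-1)\le Cz\Big(\max_{t\le T}Z_k(t)-z+\eta\Big)^+.
$$

The right side is tight. Indeed, the maximum equals $z$ for UCB, while for TS Lemma 6 gives $\mathbb P(\max_tZ_k(t)>z+v/z)\le e^{-v}$.

It remains to control the last step. Its size $D_k(n)-D_k(n-1)$ is at most $\mu_1-X_k(n)$, which is independent of $D_k(n-1)$. With $\xi\sim N(\Delta_k,1)$, Lemma 7(ii) gives, for each fixed $v$,

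$$
\sum_{n\in J_k}\mathbb P\big(D_k(n-1)\le v,\ D_k(n)>y\big)\le C\int_{-\infty}^v\mathbb P(\xi>y-w)\,dw.
$$

The integral tends to zero as $y\to\infty$. ∎

**Lemma 3.** *Under TS or UCB:*

*(i) for every $a>0$ and $s\in(0,1/4]$, $\limsup_T\mathbb E[e^{-aD_T};E_T\cap Q_T(s)]<\infty$;*

*(ii) for some $a>0$, $\limsup_T\mathbb E[e^{-aD_T};E_T]<\infty$.*

*Proof of Lemma 3.* For $n\in J_k$, the Gaussian variable $D_k(n)$ has mean and variance $O(\log T)$. Summing over $n$ gives the crude bound

$$
\mathbb E[e^{-aD_T};E_T]\le C(\log T)\,T^{C(a+a^2)}. \tag{6}
$$

Choose $c_1>0$ so that $4c_1\sqrt{\bar n}\le z$ for all $n\in J_k$. We claim that for all $y\ge1$ and $s\in(0,1/4]$,

$$
\mathbb P\big(E_T\cap Q_T(s),\,D_T<-y\big)\le\exp(-se^{c_1y})+2^{-sT}+\exp(-T^{1/6}). \tag{7}
$$

Put $w=2c_1y/z$, which is at least $\eta$. On the event in (7) we have $x_k(N)<z-2w$. If $G_T$ also holds, then (4) gives $Z_k(t)\le z-w$ at each of the last $\lceil sT\rceil$ times. For UCB this is impossible, because $Z_k(T)=z$. For TS it has probability at most $2^{-sT}$ if $w>z$. If $w\le z$, Lemma 6 bounds its probability by

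$$
\exp\big(-sT\bar\Phi(z-w)\big)\le\exp(-se^{zw/2}).
$$

This proves (7).

For (i), integrating (7) against $ae^{ay}$ over $1\le y\le\log^2T$ shows that the contribution of $\{D_T\ge-\log^2T\}$ is bounded. The remainder is at most $e^{-\log^2T}\,\mathbb E[e^{-(a+1)D_T};E_T]$, which tends to zero by (6).

For (ii), let $1\le y\le y_T:=(\log T)/c_1$ and take $s=e^{-c_1y/2}/4$. Then $sT\ge\sqrt T/4$. Combining (7) with Lemma 4 below gives

$$
\mathbb P(E_T,\,D_T<-y)\le Ce^{-c_2y}
$$

for some $c_2>0$. So the contribution of $\{D_T\ge-y_T\}$ is bounded when $a<c_2$. By Cauchy–Schwarz and (6), the square of the remainder is at most $C(\log T)\,T^{C(a+a^2)-c_2/c_1}$. This tends to zero for small $a$. ∎

**Lemma 4.** *Under TS or UCB, $\mathbb P(E_T\setminus Q_T(s))\le C(s^c+T^{-c})$ uniformly in $s\in(0,1/4]$.*

*Proof of Lemma 4.* Fix $j\ne1$. It suffices to bound the probability that $E_T$ holds and arm $j$ is played in $((1-s)T,T]$.

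First consider UCB, and work on $E_T\cap G_T\cap H_T$. Given such a play, let $t$ be the last earlier time at which arm $1$ was played. Then $t\ge(1-s)T-C\log T$. Let $n=N_j(t)$. Applying (4) at time $t$ and at the next play of arm $j$ gives

$$
\sqrt{2\log t}-\eta\le x_j(n)\le z+\eta.
$$

By $H_T$ and $E_T$, this forces $n\in J_j$. It also gives $|D_j(n)|\le C(s+T^{-1/10})$. By Lemma 7(ii), such an $n$ exists with probability at most $C(s+T^{-1/10})$.

For TS we proceed in three steps. Put $t_0=\lfloor T/4\rfloor$, $t_1=\lfloor T/2\rfloor$ and $p(n)=\bar\Phi(x_j(n))$.

*Step 1: the probability of playing arm $j$.* Suppose that $E_T\cap G_T\cap H_T$ holds and $N_i(t_0)<\log T/\Delta_i^2$ for some $i\ne1$. By (4), every $t\in[\sqrt T,t_0]$ with $Z_i(t)>0.9z+\eta$ is then a sub-optimal play. The number of such $t$ is binomial with mean $T^{0.19+o(1)}$. By Chebyshev's inequality, it is at most $C\log T$ with probability at most $T^{-c}$.

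Let $\Gamma_t$ be the event that $H_T$ and part (a) of $G_T$ hold and that $N_i(t)\in J_i$ for all $i\ne1$. Let $\Gamma=\bigcap_{t_0\le t\le T}\Gamma_t$. We have just shown that $\mathbb P(E_T\setminus\Gamma)\le CT^{-c}$.

Let $\mathcal X$ be generated by all rewards, observed or not, and let $\lambda_t=\mathbb P(A(t+1)=j\mid\mathcal X\vee\mathcal A_t)$. Note that $\Gamma_t\in\mathcal X\vee\mathcal A_t$. We claim that on $\Gamma_t$, for $t_0\le t<T$ and $n=N_j(t)$,

$$
2^{-K}p(n)\le\lambda_t\le2^Kp(n). \tag{8}
$$

A play of arm $j$ requires either $Z_j(t+1)\ge x_j(n)-\eta$ or $|Z_1(t+1)|>T^{1/10}$. It is guaranteed if $Z_j(t+1)>x_j(n)+\eta$, $|Z_1(t+1)|\le T^{1/10}$, and $Z_i(t+1)\le0$ for the other $K-2$ arms. Since $0\le x_j(n)\le2z$, we have $p(n)\ge T^{-5}$, and Lemma 6 gives $\bar\Phi(x_j(n)\pm\eta)=(1+o(1))p(n)$. This proves (8).

Lemma 6 also shows that on $H_T$, for $n\in J_j$,

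$$
Tp(n)\ge e^{-cD_j(n)}\ \text{ if }D_j(n)\le0,\qquad Tp(n)\le e^{-cD_j(n)}\ \text{ if }D_j(n)\ge0. \tag{9}
$$

*Step 2: there are few plays after $t_1$.* We show that for integers $r\ge1$,

$$
\mathbb P\big(\Gamma,\ N_j(T)-N_j(t_1)>r\big)\le Ce^{-cr}. \tag{10}
$$

Put $y=r\Delta_j/16$ and $\kappa=\inf\{n\ge N_j(t_0):D_j(n)\ge-y\}$. The event in (10) is covered by three cases.

In the first case, $N_j(t_1)<\kappa$. Then $\Gamma_t$ holds and $D_j(N_j(t))<-y$ for all $t\in[t_0,t_1]$. For each $n$ we have $\sum_t\mathbb E[\lambda_t1\{N_j(t)=n\}\mid\mathcal X]\le1$, because the count leaves $n$ at most once. By (8), given $\mathcal X$, the expected number of $t\in[t_0,t_1]$ at which $\Gamma_t$ holds and $N_j(t)=n$ is at most $2^K/p(n)$. Markov's inequality, (9) and Lemma 7(ii) bound the probability of this case by

$$
C\sum_{n\in J_j}\mathbb E\big[e^{cD_j(n)};D_j(n)<-y\big]\le Ce^{-cy}.
$$

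In the second case, $D_j(\kappa+r)<y$. The index $\kappa$ is a stopping time for the filtration generated by $\omega$, the rewards of the other arms, and $X_j(1),\dots,X_j(n)$. On $\Gamma$ we have $\kappa\ge\log T/\Delta_j^2$. By Lemma 7(i), this case has probability at most $\mathbb P(r\Delta_j/4+N(0,r)<2y)\le e^{-cr}$.

In the remaining case, $N_j(T)>\kappa+r$ and $D_j(\kappa+r)\ge y$. So arm $j$ is played at some time $t+1\in(t_0,T]$ with $D_j(N_j(t))\ge y$. By (8), (9) and a union bound over $t$, this has probability at most $2^Ke^{-cy}$. This proves (10).

*Step 3: none of these plays is likely to fall near $T$.* Condition on $\mathcal X\vee\mathcal A_{t_1}$ and put $q_l=2^{-K}p(N_j(t_1)+l-1)$. Consider the event that $\Gamma$ holds and the first $i$ waiting times for arm $j$ after $t_1$ are $g_1,\dots,g_i$, where $\sum_l g_l\le T-t_1$. By (8), its probability is at most $4^{Ki}\prod_lq_l(1-q_l)^{g_l-1}$.

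Hence the probability that $\Gamma$ holds and the $i$-th play after $t_1$ occurs at time $t\le T$ is at most

$$
4^{Ki}\,\mathbb P(V_1+\dots+V_i=t-t_1)\le\frac{4^{Ki}\,i^2}{t-t_1},
$$

where the $V_l$ are independent geometric variables with parameters $q_l$. For the inequality, note that some $V_l$ must be at least $(t-t_1)/i$, that its value is determined by the others, and that $\mathbb P(V_l=g)\le1/g$.

Sum over $i\le r$ and $t\in((1-s)T,T]$, and use (10). The probability that $\Gamma$ holds and arm $j$ is played in this window is at most

$$
Ce^{-cr}+C(s+1/T)\,8^{Kr}.
$$

Let $r$ be the least positive integer with $8^{Kr}\ge(s+1/T)^{-1/2}$. The bound becomes $C(s+1/T)^c$. ∎

### 2.2. Conditioning on the Actions

Once we condition on the whole action sequence, no value above the true mean can be excluded consistently, however far away it is.

**Theorem 2.** *Under TS or UCB, fix a sub-optimal arm $k$ and any $h>0$. If the events $W_T\in\mathcal F_T$ satisfy $\mathbb P_{\mu+he_k}(W_T\mid\mathcal A_T)\le\alpha$, then*

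$$
\limsup_{T\to\infty}\mathbb P_\mu(W_T)<1.
$$

*Proof of Theorem 2.* Let $F_T=E_T\cap Q_T(s)$. By Lemmas 2 and 4, we can fix $s$ and $y$ so that $\mathbb P(F_T,D_T\le y)\ge1/2$ for large $T$. Lemma 1 and Cauchy–Schwarz give

$$
\tfrac12(1-\alpha)e^{-hy}\le\mathbb E[e^{-hD_T};F_T\setminus W_T]\le\mathbb E[e^{-2hD_T};F_T]^{1/2}\,\mathbb P(W_T^c)^{1/2}.
$$

The last expectation is bounded by Lemma 3(i). ∎

Take $h=\Delta_k$. Then no test of the hypothesis $\mu_k\ge\mu_1$ that has level $\alpha$ given the actions can have power tending to one. This is so even though the likelihood ratio against that hypothesis is $T^{1+o_{\mathbb P}(1)}$.

## 3. Analysis of General Algorithms

TS and UCB fail because their overshoot is bounded. We now define an overshoot for an arbitrary algorithm. Conditional precision requires it to be spread out, and low regret in other environments prevents it from being very negative. Its mean must therefore be large, and that mean is paid as regret.

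### 3.1. A Finite-Horizon Inequality

For $\gamma\in(\alpha,1)$, write

$$
\ell=\log\frac{\gamma(1-\alpha)}{\alpha(1-\gamma)}.
$$

**Theorem 3.** *Consider any algorithm, any $\mu$, any arm $k$, and $0<h<u$. Put $\mu'=\mu+ue_k$. If $\mathcal C_T$ is count-valid and $\mathbb P_\mu(\mu_k+h\notin\mathcal C_T)\ge\gamma$, then*

$$
\frac{u^2}{2}\,\mathbb E_\mu N\ \ge\ \Big(1-\frac{\mathbb E_\mu N}{T}\Big)\log T-\log\frac{1+\mathbb E_{\mu'}[T-N]}{1-\gamma}+\frac{u\gamma\ell}{h}. \tag{11}
$$

*Proof of Theorem 3.* After adding an independent coin to $\omega$, we can choose an event $W\subset\{\mu_k+h\notin\mathcal C_T\}$ with $\mathbb P(W)=\gamma$. Define $D$ by

$$
e^{-uD}=L_u\,\frac{T+1-N}{1+\mathbb E_{\mu'}[T-N]}.
$$

Then $D$ has the form $g(N)-S$, and $\mathbb Ee^{-uD}=1$.

Wald's identity gives $\mathbb E[S-N\mu_k]=0$, and concavity gives $\log(T+1-N)\ge(1-N/T)\log T$. Hence

$$
u\,\mathbb ED\le\frac{u^2}{2}\mathbb EN-\Big(1-\frac{\mathbb EN}{T}\Big)\log T+\log\big(1+\mathbb E_{\mu'}[T-N]\big). \tag{12}
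$$

Applying Jensen's inequality, Lemma 1 and Hölder's inequality in turn,

$$
(1-\alpha)\gamma\,e^{-h\mathbb E[D\mid W]}\le(1-\alpha)\mathbb E[e^{-hD};W]\le\alpha\,\mathbb E[e^{-hD};W^c]\le\alpha(1-\gamma)^{1-h/u}.
$$

Thus $u\,\mathbb E[D\mid W]\ge u\ell/h+\log(1-\gamma)$.

Jensen's inequality also gives $(1-\gamma)e^{-u\mathbb E[D\mid W^c]}\le\mathbb Ee^{-uD}=1$, so $u\,\mathbb E[D\mid W^c]\ge\log(1-\gamma)$. Averaging the two bounds,

$$
u\,\mathbb ED\ge u\gamma\ell/h+\log(1-\gamma).
$$

Together with (12), this is (11). ∎

The proof uses only that $\log L_h-hS$ is a function of $N$. It therefore applies to any one-parameter exponential family, including Bernoulli rewards. In that case $h$ and $u$ are increments of the natural parameter, and $u^2/2$ is replaced by the Kullback–Leibler divergence from the original to the shifted law of arm $k$.

### 3.2. Second-Order Lower Bounds

Call an algorithm **uniformly polylogarithmic** if for every bounded set $\Theta\subset\mathbb R^K$ there is a $b$ such that, for all large $T$,

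$$
\mathbb E_\mu N_j(T)\le(\log T)^b\quad\text{whenever }\mu\in\Theta\text{ and }\max_i\mu_i-\mu_j\ge1/\log T.
$$

Any guarantee of the usual form $\mathbb EN_j(T)\le C(1+\Delta_j^{-2})\log T$ implies this. Garivier et al. (2019) use a similar condition for their second-order bound. We show at the end of Section 4 that it cannot be dropped.

**Corollary 1.** *Let the algorithm be uniformly polylogarithmic, and let $0<h_T\to0$. Suppose that $k\ne1$ has count-valid sets with $\liminf_T\mathbb P(\mu_k+h_T\notin\mathcal C_T)\ge\gamma$. Then*

$$
\Delta_k\,\mathbb EN_k(T)\ge\frac{2\log T}{\Delta_k}+\frac{2\gamma\ell-o(1)}{h_T}-O(\log\log T).
$$

*Proof of Corollary 1.* Take $u=\Delta_k+1/\log T$. Under $\mu'$, every arm other than $k$ has gap at least $1/\log T$. So $\mathbb E_{\mu'}[T-N]$ and $\mathbb E_\mu N$ are both at most $K(\log T)^b$.

Apply (11) with any $\gamma'\in(\alpha,\gamma)$ in place of $\gamma$, and multiply by $2\Delta_k/u^2$. We have $2\Delta_k\log(T)/u^2=2\log(T)/\Delta_k-O(1)$ and $2\Delta_k/u\to2$. Now let $\gamma'\uparrow\gamma$. ∎

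**Corollary 2.** *Let the algorithm be uniformly polylogarithmic. Suppose that every $k\ne1$ satisfies (3) and has count-valid intervals whose endpoints are within $o_{\mathbb P}(1/\sqrt{\log T})$ of the Wald endpoints. Then*

$$
\frac{\mathbb ER(T)-\sum_{k\ne1}2\log(T)/\Delta_k}{\sqrt{\log T}}\to\infty.
$$

*Proof of Corollary 2.* Fix a large $x$ and take $h_T=x\Delta_k/\sqrt{2\log T}$. By Anscombe's theorem, the upper endpoint is below $\mu_k+h_T$ with probability tending to $\gamma=\Phi(x-\zeta)$. By Corollary 1, the lower limit of the displayed ratio is at least $\sum_{k\ne1}2\sqrt2\,\gamma\ell/(x\Delta_k)$. Since $\gamma\to1$ and $\ell\sim x^2/2$ as $x\to\infty$, this is unbounded. ∎

## 4. Modifications of UCB

The modified algorithm has two parameters, both allowed to depend on $T$: an integer $n_0$ and a distribution $\rho$ on $[0,\beta]$. It draws independent bonuses $B_1,\dots,B_K$ from $\rho$. It then runs UCB, with deterministic tie-breaking, on the reported rewards

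$$
\tilde X_j(i)=X_j(i)+B_j1\{i\le n_0\}.
$$

The bonuses are nonnegative so that they never cause the optimal arm to be under-estimated, which is the main source of large regret (Fan and Glynn 2021).

Let $\tilde{\mathcal F}_T$ be generated by the reported rewards observed up to time $T$. It contains $\mathcal A_T$. Given the bonuses, the density of the reported history is a product with one Gaussian factor per play, and $B_k$ enters only through the first $n=N_k(T)\wedge n_0$ plays of arm $k$. Put $\tilde S=\sum_{i\le n}\tilde X_k(i)$. By Bayes' rule, whenever $\mu_k=\theta$, the law of $B_k$ given $\tilde{\mathcal F}_T$ is

$$
\rho_\theta(db)\ \propto\ \exp\big(b(\tilde S-n\theta)-nb^2/2\big)\,\rho(db). \tag{13}
$$

The analyst knows $B_k$ and tests the value $\theta$ by comparing $B_k$ with $\rho_\theta$.

### 4.1. Attaining the Exact Constant

Fix $\gamma\in(\alpha,1)$, and let $h=h_T\to0$ with $h\sqrt{\log T}\to\infty$. Put

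$$
M=(h^2\log T)^{1/4},\qquad n_0=\lceil(\log T)/M\rceil,\qquad m=(\ell+M^{-1/4})/h.
$$

For $T$ large enough, let the total bonus $n_0B_j$ equal $0$, $m$ and $Mm$ with probabilities $1-\gamma-M^{-2}$, $\gamma$ and $M^{-2}$. Write $\pi(\theta)=\rho_\theta(\{m/n_0\})$, and define

$$
\mathcal C_T=\begin{cases}\{\theta:\pi(\theta)>\alpha\}&\text{if }n_0B_k=m,\\ \mathbb R&\text{otherwise.}\end{cases}
$$

This is an interval, because $1/\pi(\theta)$ is convex. The first two bonus values make the inequalities in the proof of Theorem 3 asymptotically tight. The rare third value supplies the lower endpoint at negligible cost.

**Theorem 4.** *This algorithm is uniformly polylogarithmic, and $\mathcal C_T$ is action-valid. For every $\mu$ with a unique optimal arm and every sub-optimal arm $k$,*

$$
\mathbb P\big(\mu_k\in\mathcal C_T\subset(\mu_k-h,\mu_k+h)\big)\to\gamma,\qquad \Delta_k\,\mathbb EN_k(T)\le\frac{2\log T}{\Delta_k}+\frac{2\gamma\ell+o(1)}{h}.
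$$

When $h\log\log T\to0$, Theorem 4 and Corollary 1 together establish (1). In particular, conditioning on the entire action sequence costs asymptotically no more than conditioning on the counts.

*Proof of Theorem 4.* By (13), in every environment,

$$
\mathbb P(\mu_k\notin\mathcal C_T\mid\tilde{\mathcal F}_T)=\pi(\mu_k)\,1\{\pi(\mu_k)\le\alpha\}\le\alpha.
$$

So $\mathcal C_T$ is action-valid.

We have $M\to\infty$, $\beta=Mm/n_0=O(1/\sqrt{\log T})$, and $n_0\mathbb EB_k=m(\gamma+1/M)$. Lemma 5 below gives uniform polylogarithmicity and the bound on $\mathbb EN_k(T)$. Since $n_0=o(\log T)$, it also gives $\mathbb P(N_k(T)\ge n_0)\to1$.

Now suppose that $N_k(T)\ge n_0$ and $n_0B_k=m$, an event whose probability tends to $\gamma$. For $b=vm/n_0$ with $v\in\{0,1,M\}$, the exponent in (13) is

$$
-vm(\theta-\mu_k)+vm\big(\hat\mu_k(n_0)-\mu_k\big)+(v-v^2/2)m^2/n_0.
$$

The last two terms do not involve $\theta$. They are $O_{\mathbb P}(M^{-1/2})$, because $M^2m^2/n_0=O(1/M)$. With $y=m(\theta-\mu_k)$, we obtain

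$$
\frac{1-\pi(\theta)}{\pi(\theta)}=\frac{1-\gamma}{\gamma}\,e^{y+O_{\mathbb P}(M^{-1/2})}+\frac{1}{\gamma M^2}\,e^{-(M-1)y+O_{\mathbb P}(M^{-1/2})},
$$

uniformly in $\theta$. The value $\theta$ is excluded exactly when this ratio is at least $(1-\alpha)/\alpha=e^\ell(1-\gamma)/\gamma$.

With probability tending to one, the following three statements hold together. For all $\theta\ge\mu_k+h$, we have $y\ge\ell+M^{-1/4}$, and the first term exceeds the threshold. For all $\theta\le\mu_k-h$, we have $y\le-\ell$, and the second term exceeds it. At $\theta=\mu_k$, the ratio is close to $(1-\gamma)/\gamma$, which is below it. ∎

**Lemma 5.** *Suppose that $\beta\to0$ and $n_0\le\lceil\log^2T\rceil$. Then the modified algorithm is uniformly polylogarithmic. Each $k\ne1$ satisfies (3) and*

$$
\Delta_k\,\mathbb EN_k(T)\le\frac{2\log T}{\Delta_k}+\min\big\{(2+o(1))\,n_0\mathbb EB_k,\ O(\beta\log T)\big\}+O(1). \tag{14}
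$$

*Proof of Lemma 5.* After $n$ plays, the index of arm $j$ at time $t$ is

$$
U_j(n,t)=\hat\mu_j(n)+B_j\frac{n\wedge n_0}{n}+\sqrt{\frac{2\log t}{n}}.
$$

For $\delta>0$, define

$$
I_j(t,\delta)=\{n\ge1:U_j(n,t)\ge\mu_1-\delta\},\qquad \Lambda_\delta=\sup_{n\ge1}\exp\Big(\frac n2\big[(\mu_1-\delta-\hat\mu_1(n))^+\big]^2\Big).
$$

For $Z\sim N(0,1)$ and $a>0$, we have $\mathbb E[e^{(Z-a)^2/2};Z>a]=e^{-a^2/2}/(a\sqrt{2\pi})$. Therefore

$$
\mathbb E\Lambda_\delta\le1+\sum_{n\ge1}\frac{e^{-n\delta^2/2}}{\delta\sqrt{2\pi n}}\le1+\delta^{-2}.
$$

Since $B_1\ge0$, the index of arm $1$ is at least $\mu_1-\delta$ at all times $t\ge\Lambda_\delta$. So each play of arm $j$ at such a time, other than its first play, is made from a distinct count in $I_j(t,\delta)$. Hence

$$
N_j(T)\le1+\Lambda_\delta+|I_j(T,\delta)|. \tag{15}
$$

Taking $\delta=\Delta_j/2$ and applying Lemma 8,

$$
\mathbb EN_j(T)\le2+8(1+\log T)/\Delta_j^2+4n_0\beta/\Delta_j. \tag{16}
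$$

This bound needs only that arm $1$ be optimal, not uniquely so. It proves uniform polylogarithmicity.

For (14), put $\delta=\min_{j\ne1}\Delta_j/4$, $\epsilon=1/\log T$ and $t_0=T^{1/4}$, and take $T$ large enough that $\beta\le\delta$. Let $F$ be the event that the index of arm $1$ is at least $\mu_1-\epsilon$ throughout $[t_0,T]$. It holds if $T-N_1(T)\le t_0/2-1$ and $\hat\mu_1(n)\ge\mu_1-\epsilon$ for all $n\ge t_0/2$. By (16), Markov's inequality and a Gaussian union bound, $\mathbb P(F^c)=O(T^{-1/5})$.

Let $I^0=\{n:\hat\mu_k(n)\ge\mu_k+\delta\}$, so that $\mathbb E|I^0|\le2/\delta^2$. If $n\in I_k(t,\delta)$ and $\sqrt{2\log(t)/n}<\delta$, then $\hat\mu_k(n)\ge\mu_1-3\delta$, so $n\in I^0$. This has two consequences:

$$
|I_k(T,\delta)|\le|I^0|+2\delta^{-2}\log T,\qquad I_k(t_0,\delta)\subset I^0\cup I_k(T,\epsilon).
$$

For the second, we used $U_k(n,T)=U_k(n,t_0)+\sqrt{2\log(t_0)/n}$.

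On $F$, the argument for (15) applies with $I_k(t_0,\delta)\cup I_k(T,\epsilon)$ in place of $I_k(T,\delta)$. On $F^c$ we use (15) itself. In both cases,

$$
N_k(T)\le1+\Lambda_\delta+|I^0|+|I_k(T,\epsilon)|+2\delta^{-2}(\log T)1_{F^c}.
$$

So $\mathbb EN_k(T)\le\mathbb E|I_k(T,\epsilon)|+O(1)$. Condition on $B_k$ and apply Lemma 8 with $a=\sqrt{2\log T}$. The choices $(g,m)=(\Delta_k-\epsilon,\,n_0B_k)$ and $(g,m)=(\Delta_k-\epsilon-\beta,\,0)$ give the two bounds in (14).

Finally, by (16), $N_1(T)\ge T/2+1$ with probability tending to one. At its last play, arm $1$ then has index $\mu_1+o_{\mathbb P}(1)$. The count $n\le N_k(T)$ of arm $k$ at that time satisfies

$$
\hat\mu_k(n)+\sqrt{2\log(T/2)/n}\le\mu_1+o_{\mathbb P}(1).
$$

A union bound gives $\max_{i\le\log^2T}\sqrt i\,|\hat\mu_k(i)-\mu_k|=o_{\mathbb P}(\sqrt{\log T})$. It follows that $N_k(T)/\log T\ge2/\Delta_k^2-o_{\mathbb P}(1)$. By (14), the mean of this nonnegative variable is at most $2/\Delta_k^2+o(1)$, and (3) follows. ∎

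### 4.2. Recovering the Wald Interval

The interval of Theorem 4 is tuned to one value of $\gamma$, and it is uninformative with probability $1-\gamma$. A uniformly distributed bonus gives intervals that are always bounded, with the same order of cost.

Let $r_T\to\infty$ with $r_T=o(\log T)$. Take $n_0=\lceil\log^2T\rceil$, and let $\rho$ be uniform on $[0,\beta]$ with $\beta=r_T/\log T$. Define

$$
\Psi(\theta)=\rho_\theta([0,B_k]),\qquad \mathcal C_T=\{\theta:\alpha/2\le\Psi(\theta)\le1-\alpha/2\}.
$$

**Theorem 5.** *This algorithm is uniformly polylogarithmic, and $\mathcal C_T$ is a bounded interval with coverage exactly $1-\alpha$ given $\mathcal A_T$. For every $\mu$ with a unique optimal arm, each sub-optimal arm $k$ satisfies (3) and*

$$
\Delta_k\,\mathbb EN_k(T)\le\frac{2\log T}{\Delta_k}+O(r_T),\qquad \sup_{\theta\in\mathcal C_T}|\theta-\mu_k|=O_{\mathbb P}\Big(\frac1{r_T}+\frac1{\sqrt{\log T}}\Big).
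$$

*If $r_T/\sqrt{\log T}\to\infty$, the endpoints of $\mathcal C_T$ are within $o_{\mathbb P}(1/\sqrt{\log T})$ of the Wald endpoints.*

Thus any unbounded allowance of extra regret removes the obstruction of Theorem 1, and the necessary condition in Corollary 2 is also sufficient.

*Proof of Theorem 5.* The statements about the algorithm follow from Lemma 5. By (13), $\Psi(\mu_k)$ is uniform on $[0,1]$ given $\tilde{\mathcal F}_T$, so the coverage is exact. The family $\rho_\theta$ has monotone likelihood ratio, and $\Psi$ almost surely increases continuously from $0$ to $1$. Hence $\mathcal C_T$ is a bounded interval.

Put $a_1=\sqrt nB_k$ and $a_2=\sqrt n(\beta-B_k)$, and write $\theta=\hat\mu_k(n)+x/\sqrt n$. Substituting $v=\sqrt n(B_k-b)$ in (13) gives

$$
\Psi(\theta)=\frac{\int_0^{a_1}e^{-(v-x)^2/2}\,dv}{\int_{-a_2}^{a_1}e^{-(v-x)^2/2}\,dv}. \tag{17}
$$

For $x\ge1$, Lemma 6 yields

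$$
1-\Psi(\theta)\le\bar\Phi(x)/\bar\Phi(x-a_1)\le e^{-x(a_1\wedge1)/2}.
$$

The symmetric bound holds for $\Psi(\theta)$ when $x\le-1$. Therefore

$$
\sup_{\theta\in\mathcal C_T}|\theta-\hat\mu_k(n)|\le2\log(2/\alpha)\max\Big\{\frac1{\sqrt n},\ \frac1{nB_k},\ \frac1{n(\beta-B_k)}\Big\}. \tag{18}
$$

By (3), $n=N_k(T)$ with probability tending to one, and $n/\log T\to2/\Delta_k^2$ in probability. Since $B_k/\beta$ is uniform on $[0,1]$, (18) and Anscombe's theorem give the stated rate.

If $r_T/\sqrt{\log T}\to\infty$, then $a_1,a_2\to\infty$ in probability. So (17) tends in probability to $\Phi(x)$ for each $x$. By monotonicity, the endpoints correspond to $x=\pm\zeta+o_{\mathbb P}(1)$. ∎

The same construction shows why Section 3.2 needs uniformity. Take $n_0=\infty$ and $\beta=1/\sqrt{\log T}$. Given the bonuses, the algorithm is plain UCB in the environment $\mu+B$. The constants in (14) are uniform when the gaps are bounded away from zero, and $B_1-B_k$ has mean zero. Hence

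$$
\mathbb EN_k(T)\le\mathbb E\,\frac{2\log T}{(\Delta_k+B_1-B_k)^2}+O(1)=\frac{2\log T}{\Delta_k^2}+O(1).
$$

The proof of (3) is unchanged, so (18) still gives precision $O_{\mathbb P}(1/\sqrt{\log T})$. The cost has moved to nearby environments. With two arms and gap $1/\log T$, the bonuses reverse the order of the arms with probability tending to $1/2$, and the algorithm then plays the wrong arm nearly all the time.

## Appendix A. Technical Lemmas

**Lemma 6.** *For $x,w\ge0$, $\bar\Phi(x+w)\le e^{-xw}\bar\Phi(x)$. For $0\le w\le x$, $\bar\Phi(x-w)\ge e^{xw/2}\bar\Phi(x)$. For all real $x$, $|(\log\bar\Phi)'(x)|\le1+|x|$.*

*Proof of Lemma 6.* With $\phi$ the standard normal density,

$$
\bar\Phi(x+w)=\int_x^\infty\phi(v)e^{-vw-w^2/2}\,dv\le e^{-xw-w^2/2}\bar\Phi(x).
$$

This gives the first claim. Replacing $x$ by $x-w$ gives the second. The third follows from the standard Mills ratio bound $\phi(x)/\bar\Phi(x)\le(x+\sqrt{x^2+4})/2$ for $x\ge0$, and from $\phi(x)/\bar\Phi(x)<1$ for $x<0$. ∎

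**Lemma 7.** *In the notation of Section 2, let $j\ne1$, let $T$ be large, and let $n_-=\log T/\Delta_j^2-1$.*

*(i) For $n\ge n_-$, $D_j(n+1)-D_j(n)$ equals $\mu_j-X_j(n+1)$ plus a constant that is at least $\Delta_j/4$.*

*(ii) The densities $f_n$ of $D_j(n)$ satisfy $\sup_y\sum_nf_n(y)\le C$, where the sum is over $n_-\le n\le3\log T/\Delta_j^2$.*

*Proof of Lemma 7.* The constant in (i) is

$$
\Delta_j-z\big(\sqrt{\bar n+1}-\sqrt{\bar n}\big)\ge\Delta_j-\frac{z}{2\sqrt{n_-}}=\big(1-2^{-1/2}+o(1)\big)\Delta_j.
$$

In (ii), the variables are Gaussian with variances between $c\log T$ and $C\log T$. By (i), their means are at least $\Delta_j/4$ apart. So the sum is at most $C(\log T)^{-1/2}\sum_{i\ge0}e^{-ci^2/\log T}\le C$. ∎

**Lemma 8.** *For $a,m\ge0$ and $g>0$,*

$$
\sum_{n\ge1}\mathbb P\Big(\hat\mu_j(n)-\mu_j+\frac mn+\frac a{\sqrt n}\ge g\Big)\le\frac{a^2+1}{g^2}+\frac{2m}{g}.
$$

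*Proof of Lemma 8.* For a single $Z\sim N(0,1)$, the sum is the expected number of $n$ with $g\sqrt n-m/\sqrt n\le a+Z$. If the left side of this inequality is negative, then $n<m/g$. Otherwise, squaring gives $g^2n-2mg\le(a+Z)^2$. In both cases $n\le(a+Z)^2/g^2+2m/g$. Take expectations. ∎
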